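\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}

\begin{document}
\title[Potential-based prediction: a proof by one concave function]{Potential-based prediction with expert advice: a proof of the regret bound by one concave function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the regret bound of D.\,B.\,Rokhlin (2017) for potential-based strategies satisfying the Blackwell condition. The whole play is encoded in one function of a real variable. By the hypotheses, this function is concave and has non-positive slope at zero, and the bound is a comparison of two of its values. The assumptions and the constant are unchanged. An example shows that the constant cannot be reduced by any fixed factor.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
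Fix a convex subset $A$ of a vector space, a set $B$ of outcomes and a loss function $l:A\times B\to[0,1]$. In each round $t=0,\dots,n-1$ a forecaster receives the advice $f_t=(f_t^1,\dots,f_t^N)\in A^N$ of $N$ experts and announces
$$a_t=\langle p_t,f_t\rangle:=\sum_{i=1}^N p_t^if_t^i,\qquad p_t\in\Delta:=\{p\in\mathbb R^N_+:\langle p,1\rangle=1\}.$$
Then an outcome $b_t\in B$ is disclosed. The excess of the forecaster's total loss over that of the best expert,
$$R_n=\max_{1\le i\le N}\sum_{t=0}^{n-1}\bigl(l(a_t,b_t)-l(f_t^i,b_t)\bigr),$$
is the \emph{regret}. One seeks strategies for which
\begin{equation}\label{eq:1}
R_n/\sqrt n\le C
\end{equation}
whatever the advice and the outcomes may be. The standard reference is \cite{CesLug06}.

The use of potential functions for this purpose goes back to Blackwell \cite{Bla56} and was developed in \cite{HarMas01,CesLug03}. Rokhlin \cite{Rok17} obtained potentials $\Phi$ from the supersolutions $c(1-t)+\Phi(x)$ of a limiting parabolic equation. His main result \cite[Theorem 1]{Rok17} is the inequality (\ref{eq:1}) with $C=c+\Phi(0)$.

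The shortest earlier arguments known to us are the one in \cite{Rok17} and its predecessor in \cite{CesLug03}, \cite[Theorem 2.1]{CesLug06}. In every round they expand the potential by Taylor's formula, estimate the remainder at an intermediate point and obtain a one-step inequality. These inequalities are then combined. The extension in \cite[Section 4]{KobKohWan20} uses Taylor expansions and backward induction. In \cite[Lemmas 1, 2]{AbeLeeSinTew14} the remainders appear as Bregman divergences, which a separate lemma bounds through the Hessian. In \cite{Gor06,FosRakSri18} a one-step inequality is among the requirements on the potential.

In this note we sum over the rounds first and differentiate afterwards. Giving all steps a common variable length $s$ produces a single function $F(s)$. The Blackwell condition gives $F'(0)\le0$, the Hessian bound gives $F''\le0$, and the theorem follows from $F(1/\sqrt n)\le F(0)$. No expansion, remainder, one-step inequality or time-dependent supersolution is needed. Besides the chain rule we use only that a function with non-positive derivative is non-increasing.

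The earlier proofs are already short, so the saving is modest, and the hypotheses play the same roles here as there. Estimating a function through its slope at zero and its second derivative is also classical: this underlies the second-order Taylor estimate and the proof of Hoeffding's lemma \cite{Hoe63}. What we add to the proof is the choice of $F$, which treats the whole play at once. We have not seen it in the literature.

\section{Prediction game and the Blackwell condition}
\label{sec:2}
We keep the setting of \cite{Rok17}. The regrets incurred in one round form the vector $r=(r^1,\dots,r^N)$,
$$r^i(p,f,b)=l(\langle p,f\rangle,b)-l(f^i,b)\in[-1,1].$$
For a given play write $r_t=r(p_t,f_t,b_t)$ and define the state process by
\begin{equation}\label{eq:2}
X_0=0,\qquad X_{t+1}=X_t+r_t/\sqrt n.
\end{equation}
Thus $R_n/\sqrt n=\max_i X_n^i$.

The \emph{Blackwell condition} on $l$ requires that for all $\gamma\in\mathbb R_+^N$ and $f\in A^N$
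\begin{equation}\label{eq:3}
\Gamma(\gamma,f):=\{p\in\Delta:\langle\gamma,r(p,f,b)\rangle\le0\ \text{ for all } b\in B\}\ne\emptyset.
\end{equation}
It holds, for instance, when all the functions $l(\cdot,b)$ are convex. Indeed, $\Gamma(0,f)=\Delta$, and for $\gamma\neq0$ Jensen's inequality places $\gamma/\langle\gamma,1\rangle$ in $\Gamma(\gamma,f)$.

\section{Potentials and the regret of induced strategies}
\label{sec:3}
Let $\Phi\in C^2(\mathbb R^N)$, with gradient $\Phi_x$ and Hessian $\Phi_{xx}$, and let $c$ be a constant. Consider the conditions
\begin{gather}
\Phi(x)\ge\max\{x_1,\dots,x_N\},\qquad x\in\mathbb R^N,\label{eq:4}\\
\langle\Phi_{xx}(x)h,h\rangle\le2c,\qquad x\in\mathbb R^N,\quad h\in[-1,1]^N.\label{eq:5}
\end{gather}
If $\Phi$ is non-decreasing in each variable, then $\Phi_x\in\mathbb R_+^N$, and (\ref{eq:3}) allows the forecaster to choose
\begin{equation}\label{eq:6}
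p_t\in\Gamma(\Phi_x(X_t),f_t),\qquad t=0,\dots,n-1.
\end{equation}

\begin{theorem}[Rokhlin \cite{Rok17}]\label{th:1}
Suppose that $l$ satisfies (\ref{eq:3}), and that $\Phi\in C^2(\mathbb R^N)$ is non-decreasing in each variable and satisfies (\ref{eq:4}), (\ref{eq:5}). Then every strategy obeying (\ref{eq:6}) guarantees
$$R_n/\sqrt n\le c+\Phi(0)$$
for all sequences of advice and outcomes.
\end{theorem}
\begin{proof}
Fix a play, and with it the vectors $X_t$, $r_t$. Put
$$F(s)=\sum_{t=0}^{n-1}\bigl(\Phi(X_t+sr_t)-cs^2\bigr).$$
Then $F'(0)=\sum_t\langle\Phi_x(X_t),r_t\rangle\le0$ by (\ref{eq:6}), and $F''(s)=\sum_t\bigl(\langle\Phi_{xx}(X_t+sr_t)r_t,r_t\rangle-2c\bigr)\le0$ by (\ref{eq:5}). So $F'\le0$ on $[0,\infty)$, and (\ref{eq:2}), (\ref{eq:4}) give
\[
0\ge F(1/\sqrt n)-F(0)=\Phi(X_n)-\Phi(0)-c\ge R_n/\sqrt n-\Phi(0)-c.\qedhere
\]
\end{proof}

The rest of the note consists of illustrations. Let $l$ be convex in its first argument and $N\ge2$. The exponentially weighted average forecaster $p_t=\Phi_x(X_t)$ corresponds to
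\begin{equation}\label{eq:7}
\Phi(x)=\frac1\eta\ln\sum_{i=1}^Ne^{\eta x_i},\qquad\eta>0.
\end{equation}
Here $q=\Phi_x(x)$ is a probability vector, and
$$\langle\Phi_{xx}(x)h,h\rangle=\eta\Bigl(\sum_{i=1}^Nq_ih_i^2-\langle q,h\rangle^2\Bigr)$$
is $\eta$ times a variance. Hence (\ref{eq:5}) holds with $c=\eta/2$, and $\eta=\sqrt{2\ln N}$ yields $C=\sqrt{2\ln N}$, as in \cite{Rok17}. However, the proof uses (\ref{eq:5}) only for $h=r_t$. The coordinates of this vector lie in an interval of length one, so the variance is at most $1/4$ and we may take $c=\eta/8$. With $\eta=\sqrt{8\ln N}$ we recover the constant $C=\sqrt{(\ln N)/2}$ of \cite[Theorem 2.2]{CesLug06}.

For general potentials there is no such slack: Theorem \ref{th:1} becomes false if $c+\Phi(0)$ is multiplied by a fixed number less than one. To see this, let $N=2$, $A=[0,1]$, $l(a,b)=a$ and $f_t=(0,1)$. Given $\kappa>2$, define $\delta\in(0,1/2)$ by $\kappa(1-2\delta)^2=2$. Take the $1$-periodic function equal to $\kappa(u-\delta)$ on $[\delta,1-\delta]$ and to zero elsewhere on $[0,1]$, and convolve it with a smooth probability density supported in $[-\delta/2,\delta/2]$. The result $\theta\ge0$ is smooth, vanishes near the integers and has integral one over a period. Since the original function jumps only downwards, $\theta'\le\kappa$. With $u^+=\max\{u,0\}$, set
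$$\Phi(x)=1+\int_0^{x_1^+}\theta(\sqrt n\,u)\,du+\int_0^{x_2^+}\tanh^2u\,du.$$
This function is $C^2$ and non-decreasing in each variable. The two integrals are non-negative and are at least $x_1-1$ and $x_2-1$ respectively, which gives (\ref{eq:4}). The Hessian is diagonal with entries at most $\kappa\sqrt n$ and $2$, which gives (\ref{eq:5}) with $c=\kappa\sqrt n/2+1$. The gradient vanishes at the points $(t/\sqrt n,0)$, so (\ref{eq:6}) permits the play $p_t=(0,1)$, $r_t=(1,0)$, $X_t=(t/\sqrt n,0)$. Then $R_n=n$, and
$$\frac{R_n/\sqrt n}{c+\Phi(0)}=\frac{\sqrt n}{\kappa\sqrt n/2+2}\to\frac2\kappa,\qquad n\to\infty.$$
The limit can be made arbitrarily close to one.

\section{Randomized prediction}
\label{sec:4}
Now let the forecaster draw one of the actions $y_1,\dots,y_N$ according to a distribution $p_t\in\Delta$, and let the losses $l(y_i,b)\in[0,1]$ be arbitrary. Averaging the loss in each round over the draw leads to the regret
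$$R_n=\max_{1\le i\le N}\sum_{t=0}^{n-1}\Bigl(\sum_{j=1}^Np_t^jl(y_j,b_t)-l(y_i,b_t)\Bigr).$$
This is the game of Section \ref{sec:2} in which $A=\Delta$, the advice $f_t^i$ is the $i$-th vertex of $\Delta$, and the loss is $(a,b)\mapsto\sum_ja^jl(y_j,b)$. This loss is linear in $a$, so (\ref{eq:3}) holds. Take any $\Phi$ as in Theorem \ref{th:1} and choose $p_t$ proportional to $\Phi_x(X_t)$, or arbitrarily if this gradient vanishes. Then $R_n\le(c+\Phi(0))\sqrt n$. For the potential (\ref{eq:7}) with $\eta=\sqrt{8\ln N}$, the variance estimate above gives $R_n\le\sqrt{(n\ln N)/2}$.

\end{document}
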